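# GENERALIZED LINEAR PROGRAMMING SOLVES THE DUAL IN POLYLOGARITHMICALLY MANY ITERATIONS WITH O(m²) COLUMNS, AND DETERMINISTIC DROPPING RULES NEED Ω(m²)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical proof that generalized linear programming solves the Lagrangean dual keeps every generated column in the master problem. We determine, within a constant factor, how many columns must be kept for rapid convergence when the number $m$ of dualized constraints is fixed. Assume bounded data, exact pricing, a strictly feasible starting point, and lexicographic resolution of degeneracy. Then an explicit rule for dropping nonbasic columns holds at most $(m+2)(2m+3)$ generated columns and reaches accuracy $\varepsilon$ in $O_m(\log^{m+1}(1/\varepsilon))$ iterations. Conversely, every deterministic rule for dropping nonbasic columns that holds fewer than $\lfloor m^2/4\rfloor$ generated columns needs, in the worst case, a number of iterations that grows as a positive power of $1/\varepsilon$. The lower bound holds on problems with no degeneracy and no ties. A penalized version of the rule obtains the dual value without a constraint qualification.

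## 1. Introduction

Generalized linear programming originates in the work of Dantzig and Wolfe [5], [3; Chapter 24]. It alternates between a master linear program, which sets prices on $m$ constraints, and a Lagrangean subproblem, which answers those prices with a new column. Seen from the dual, it is Kelley's cutting plane method [8]. Magnanti, Shapiro and Wagner [11; Lemma 3.2] proved that it solves the dual of a possibly non-convex problem. If the prices have a limit point, then that point is dual optimal and the master values tend to the dual value. Their argument keeps all columns and gives no rate.

This paper asks how large a master is needed to solve the dual quickly. A basis has $m+1$ columns, so one might expect the answer to be linear in $m$. We show that it is quadratic. With a strictly feasible starting point and lexicographic bases, about $2m^2$ generated columns give an iteration count that is polylogarithmic in $1/\varepsilon$ for each fixed $m$. With fewer than $\lfloor m^2/4\rfloor$, no deterministic rule for dropping nonbasic columns achieves this, whatever computation it uses.

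The two bounds have the same explanation. The prices can be unsettled on order $m$ scales at once, and on each scale order $m$ nonbasic columns may be needed to keep them from circling.

Section 2 fixes the model and states the main theorem. Section 3 gives the dropping rule and its analysis, and Section 4 proves the lower bound. Section 5 examines the hypotheses, including a question left open in [11], and dispenses with strict feasibility. Section 6 and an appendix close the paper.

Among earlier results, the closest concern the deletion of columns or cuts. Topkis [16], Eaves and Zangwill [6], and Murphy [12] give conditions under which deletion preserves convergence. O'Neill [15] found little practical difference between keeping all columns and keeping only the basis. The exchange algorithm of Laurent and Carasso [10] reaches an $\varepsilon$-solution in finitely many steps with bounded storage. Zhou, Gupta and Udell [19] keep $m+1$ cuts and prove linear convergence for composite submodular objectives with a smooth, strongly convex term. Flinth, de Gournay and Weiss [7] obtain a linear rate for an exchange method under regularity assumptions. To our knowledge, the published literature contains neither of the bounds proved here.

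Methods that choose their prices differently can manage with fewer columns. Examples are Vaidya's method [17], aggregate bundle methods [9], and recursive cutting planes [2]. Our lower bound concerns prices that are optimal for the master. It therefore differs from the information-theoretic threshold of Blanchard [1], which is quadratic in the dimension when memory is counted in bits rather than columns.

Several tools are borrowed. The perturbation is that of Dantzig, Orden and Wolfe [4]. Nested levels appear in [10] and in Wolfe's treatment of degeneracy [18], and volume arguments are standard for cutting planes. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [13], with geometrically separated scales as in [1].

## 2. Statement of the Problem, a Lemma, and the Main Theorem

Let $X$ be non-empty and compact, and let $f:X\to R$ and $g:X\to R^m$ be continuous, with $m\ge1$. The primal problem is to minimize $f(x)$ subject to $g(x)\le0$, $x\in X$. Its dual is

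$$d=\sup_{u\ge0}L(u),\qquad L(u)=\min_{x\in X}L(x,u),\qquad L(x,u)=f(x)+ug(x).$$

Multiplying $f$ and $g$ by a common positive factor changes no prices. We therefore assume

$$|f(x)|\le1,\qquad |g_i(x)|\le1\qquad(x\in X,\ i=1,\dots,m).\tag{2.1}$$

Put $n=m+1$ and $N=m+2$. The *column* of $x$ is $(f(x),g(x),1)\in R^N$, and the $i$th slack column is $(0,e_i,0)$. The slacks and the columns of a finite starting set $X^0\subseteq X$ are *permanent*. They form the collection $M_1$. At iteration $t$ the master is

$$d^t=\min\Big\{z:\ \sum_{c\in M_t}\lambda_c\,c=(z,0,1),\ \lambda\ge0\Big\},\tag{2.2}$$

which we assume to be feasible for $t=1$.

Degeneracy is resolved lexicographically. That is, we use a basis $B_t$ that is primal and dual feasible for all small $\tau>0$ when the zero vector in (2.2) is replaced by $(\tau,\tau^2,\dots,\tau^m)$. Such a basis exists because there are finitely many bases and their weights $\lambda_c(\tau)$ are polynomials. These polynomials are non-zero, so the weights $\lambda^t_c(\tau)$ of $B_t$ are positive for small $\tau>0$.

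Let $u^t$ be the prices of $B_t$, and put $\pi_t=(-1,-u^t,d^t)$. Then $\pi_t\cdot c\le0$ for $c\in M_t$, with equality for $c\in B_t$.

Pricing returns the column $c_t$ of a minimizer of $L(x,u^t)$ over $X$. We call $c_t$ a *generated* column with *date* $t$. Permanent columns have date $0$. Define

$$\Delta_t=d^t-L(u^t)=\pi_t\cdot c_t .$$

The column $c$ of any point of $X$ satisfies $\pi_t\cdot c\le\Delta_t$. The algorithm stops if $\Delta_t=0$.

Otherwise a *dropping rule* chooses $M_{t+1}\subseteq M_t\cup\{c_t\}$ so that it contains $B_t$, $c_t$ and the permanent columns. A dropped point can return only through pricing, and it then counts as a new column with a new date. The rule is *deterministic* if its choice is a function of the starting data and the run so far. It has *capacity* $S$ if no master holds more than $S$ generated columns.

**Lemma 2.1:** Let $z_t(\tau)=d^t-\sum_iu_i^t\tau^i$ be the perturbed master value.

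(i) $L(u^t)\le d\le d^t$.

(ii) For any iterations $k$ and $t$,
$$\pi_k\cdot\sum_{c\in B_t}\lambda_c^t(\tau)\,c=z_k(\tau)-z_t(\tau).$$

(iii) If $\Delta_t>0$, then $z_{t+1}(\tau)<z_t(\tau)$ for small $\tau>0$, and $c_t\in B_{t+1}$. In particular, $d^{t+1}\le d^t$.

**Proof:** For each $u\ge0$, the pair $(u,L(u))$ is feasible in the dual of (2.2). This gives (i). The sum in (ii) equals $(z_t(\tau),\tau,\dots,\tau^m,1)$, which gives (ii).

Since $B_t\subseteq M_{t+1}$, we have $z_{t+1}\le z_t$. If equality held, then (ii) and the positivity of the weights would make $\pi_{t+1}$ vanish on $B_t$. Hence $\pi_{t+1}=\pi_t$, contradicting $\pi_{t+1}\cdot c_t\le0<\pi_t\cdot c_t$. Thus $z_{t+1}<z_t$, and by (ii) some $c\in B_{t+1}$ has $\pi_t\cdot c>0$. The only such column of $M_{t+1}$ is $c_t$. ||

By (i), $\Delta_t$ bounds the errors of both $d^t$ and $L(u^t)$. We say that the problem has *margin* $\alpha\in(0,1]$ if some $x\in X^0$ satisfies $g_i(x)\le-\alpha$ for all $i$.

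**Theorem 2.2 (Quadratic threshold):** Assume (2.1), exact pricing and lexicographic bases.

(i) There are a deterministic dropping rule of capacity $(m+2)(2m+3)$ and a constant $C_m$, depending only on $m$, with the following property. On every problem with margin $\alpha$, and for every $\varepsilon\in(0,1]$, we have $\Delta_t\le\varepsilon$ for some
$$t\le C_m\log^{m+1}\frac{2}{\alpha\varepsilon}.$$
The rule uses neither $\alpha$ nor $\varepsilon$.

(ii) Let $m\ge2$, and let $T$ be an integer that is sufficiently large in terms of $m$. For every deterministic dropping rule of capacity less than $\lfloor m^2/4\rfloor$, there is a problem with $T+2$ points and margin $1$ on which
$$\min\{d^t-d,\ d-L(u^t)\}\ge T^{-3(m+2)^2}\qquad(t=1,\dots,T).$$
In these iterations each master has unique primal and dual solutions, and each pricing problem has a unique solution.

## 3. A Dropping Rule and Its Convergence Properties

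The rule maintains dates $s_1<\dots<s_r$ and files $F_1,\dots,F_r$. At iteration 1 it sets $r=1$ and $s_1=1$, with $F_1$ empty.

At the start of each iteration $t\ge2$ we shall have $s_r=t-1$. For $l<r$, *generation* $l$ consists of the columns with dates in $[s_l,s_{l+1})$. Generation $r$ consists of $c_{t-1}$. After $B_t$ is found, the rule takes four steps.

1. Let $l$ be the least index whose generation has no column in $B_t$. If there is none, let $l=r$. We call $l$ the *level* of iteration $t$.

2. Let $Y$ be the set of columns of $B_t$ with date at least $s_l$. It contains $c_{t-1}$. Put
$$\omega_c=\lim_{\tau\downarrow0}\frac{\lambda^t_c(\tau)}{\sum_{c'\in Y}\lambda^t_{c'}(\tau)}\quad(c\in Y),\qquad q_t=\sum_{c\in Y}\omega_c\,c .$$
Let $h_t$ be the oldest column of $Y$ with largest $\omega_c$. Its weight is at least $1/n$.

3. If $F_l$ already records $N$ iterations, empty it. Otherwise record $t$ in it. A file that records a set $E$ of iterations stores the columns $h_e$, $e\in E$. It also stores at most $N$ columns, with non-negative weights, whose weighted sum is
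$$\sum_{e\in E}(q_e-h_e/n).\tag{3.1}$$
To update this representation, add $q_t-h_t/n$, which is a non-negative combination of $Y$. Then reduce to at most $N$ columns by Carathéodory's theorem for cones.

4. Discard all dates and files with index above $l$. Set $r=l+1$ and $s_r=t$, with $F_r$ empty.

The next master consists of the permanent columns, $B_t$, $c_t$, and the columns in the files. The limits in step 2 are read off from the lowest-order coefficients of the weights, so no numerical value of $\tau$ is needed.

**Lemma 3.1:** No level exceeds $n$, and the rule has capacity $(m+2)(2m+3)$.

**Proof:** At an iteration of level $l$, the basis contains a column from each of the disjoint generations $1,\dots,l-1$ and $r$. Hence $l\le n$. At most $n$ files are therefore non-empty, and a master holds at most $2nN+n+1=(m+2)(2m+3)$ generated columns. ||

The whole run is the one *period* of level 1, and it begins at iteration 1. For $l\ge2$, a period of level $l$ begins at each iteration of level $l-1$ and ends at the next iteration of level below $l$. During a period of level $l$ that begins at $s$, we have $s_l=s$. The file $F_l$ starts empty and changes only at iterations of level $l$.

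Let $t'<t$ be successive iterations of level $l$ in such a period. At the start of iteration $t$ we have $s_{l+1}=t'$, and generation $l$ has no column in $B_t$. Consequently

$$t'\le\operatorname{date}(h_t)<t.\tag{3.2}$$

We now consider only iterations with $\Delta_k>0$, and write $y_k=\pi_k/\Delta_k$. Thus $y_k\cdot c_k=1$, and $y_k\cdot c\le1$ for every generated column $c$ of any date.

**Lemma 3.2:** Let $t$ be an iteration of level $l$ in a period of level $l$ that begins at $s$. For $s\le k\le t$,
$$0\le y_k\cdot q_t\le1,\qquad -m\le y_k\cdot h_t\le1 .$$

**Proof:** The upper bounds follow from $y_k\cdot c\le1$. A column of $B_t$ dated before $s$ has been in every master from $M_s$ to $M_t$, so its product with $y_k$ is non-positive. By Lemma 2.1(ii) and (iii), it follows that $\sum_{c\in Y}\lambda_c^t(\tau)\,y_k\cdot c\ge0$ for small $\tau>0$. Normalizing and letting $\tau\downarrow0$ gives $y_k\cdot q_t\ge0$.

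If $\omega\ge1/n$ is the weight of $h_t$, then $0\le\omega\,y_k\cdot h_t+1-\omega$. Hence $y_k\cdot h_t\ge-m$. ||

Divide the iterations of level $l$ in the period into consecutive *blocks* of $N+1$. The file is empty at the start of each block. Put
$$\beta=\frac1{2Nn^{N+1}} .$$

**Lemma 3.3:** For each complete block $t_1<\dots<t_{N+1}$, there are $j$ and $k$ with $s\le k\le t_{N+1}$ and $y_k\cdot q_{t_j}<-\beta$.

**Proof:** Suppose not. Let $b_i$ be the date of $h_{t_i}$, and form the matrix of order $N+1$ with entries
$$A_{ij}=y_{b_i}\cdot h_{t_j}.$$
Its rank is at most $N$, and its diagonal entries are 1. Since $s\le b_i<t_i$, Lemma 3.2 gives $|A_{ij}|\le m$ for $j>i$.

Let $i\ge2$. By (3.2), $t_{i-1}\le b_i<t_i$. Hence $M_{b_i}$ contains every column of the file that records $t_1,\dots,t_{i-1}$. This includes the case $b_i=t_{i-1}$, because step 3 uses only columns of the current master. Therefore $A_{ij}\le0$ for $j<i$, and $y_{b_i}$ has non-positive product with the vector (3.1) of that file. It follows that
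$$-N\beta\le y_{b_i}\cdot\sum_{j<i}q_{t_j}\le\frac1n\sum_{j<i}A_{ij}=-\frac1n\sum_{j<i}|A_{ij}| .$$

Write $A=U+W$, where $W$ is the strictly lower triangular part. In the maximum row sum norm, we have shown that $\|W\|\le nN\beta$. Back substitution gives $\|U^{-1}\|\le(1+m)^N=n^N$. Thus $\|U^{-1}W\|\le1/2$, and $A$ is nonsingular. This contradicts the bound on its rank. ||

**Lemma 3.4:** There is a constant $C'_m$ such that, for every $\varepsilon\in(0,1]$, some $t\le C'_m\log^{m+1}(2/\varepsilon)$ satisfies $\Delta_t\le\varepsilon\|\pi_t\|_1$. No margin is required.

**Proof:** Suppose the inequality fails for $t=1,\dots,K$, and consider only these iterations. Then $\|y_t\|_1\le1/\varepsilon$.

Fix a period, and let $(y^j,q^j)$ be the pair of vectors that Lemma 3.3 provides for its $j$th complete block. Then $y^j\cdot q^j<-\beta$, and $\|q^j\|_\infty\le1$ by (2.1). Lemma 3.2 gives $0\le y^i\cdot q^j\le1$ for $i<j$. By Lemma A.1, the number of complete blocks is at most
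$$J=N(4/\beta)^N\log_2\frac2{\beta\varepsilon}.$$

Each period of level $l$ thus contains at most $\Lambda=(N+1)(J+1)$ iterations of level $l$. For $l\ge2$, each such period begins with its own iteration of level $l-1$. By induction there are at most $\Lambda^l$ iterations of level $l$. Lemma 3.1 now gives $K\le1+\Lambda+\dots+\Lambda^n\le2\Lambda^{m+1}$. ||

**Proof of Theorem 2.2(i):** Let $x\in X^0$ provide the margin. Its column is permanent, so
$$-1\le d^t\le f(x)+u^tg(x)\le1-\alpha\|u^t\|_1 .$$
Hence $\|u^t\|_1\le2/\alpha$ and $\|\pi_t\|_1\le4/\alpha$. Apply Lemma 3.4 with $\alpha\varepsilon/4$ in place of $\varepsilon$. ||

**Corollary 3.5:** Suppose the problem has a positive margin and the algorithm, run with this rule, does not stop. Let $\bar u^K$ maximize $L$ among $u^1,\dots,u^K$. Then $\lim d^K=\lim L(\bar u^K)=d$. The sequence $\bar u^K$ is bounded, and each of its limit points is optimal in the dual.

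**Proof:** For every $t\le K$, we have $L(\bar u^K)\le d\le d^K\le L(\bar u^K)+\Delta_t$. Now use Theorem 2.2(i), the bound on $\|u^t\|_1$, and the continuity of $L$. ||

The corollary concerns the best prices found. Unlike [11], where all columns are kept, we make no claim about the other limit points of $u^t$.

## 4. Necessity of Quadratically Many Columns

Put $p=\lfloor m/2\rfloor$, and fix a deterministic rule of capacity less than $p(m-p)=\lfloor m^2/4\rfloor$. We choose the columns one at a time in response to the rule. Afterwards we verify that they are the exact pricing solutions of a single problem.

The prices will have at most $p$ non-zero coordinates, of widely different sizes. A new column either introduces a smaller coordinate, or moves one of the existing sizes to another coordinate and erases the smaller ones. There are at least $p(m-p)$ possible moves, and each retained column prevents at most one.

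Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and are uniform in everything except $m$. Set
$$\eta=T^{-2},\quad\theta=\eta^2,\quad\gamma_j=\eta^{3j},\quad\xi=\eta^{3p+3},\quad\sigma_j=\xi^j,\quad\rho_t=1+t\eta,$$
and let $\varphi(a)=(2-a)^2$.

We identify a point $x$ with its vector $(f(x),g(x))$, and specify it by the affine function $L(x,\cdot)$. With $e=(1,\dots,1)$, the two starting points are given by
$$L(x^0,u)=-eu,\qquad L(x^+,u)=\xi^{-p-1}(1-eu).$$
At iteration $t\le T$ we supply the point $x^t$, called *cut* $t$, with
$$L(x^t,u)=-eu-V_t(u),$$
where $V_t$ is defined below. The problem presented to the rule has all these data multiplied by $\xi^{p+1}$. We calculate in the unscaled units.

Each cut has a *level*, a *target* coordinate, and possibly a *source* coordinate. At iteration $t$ we have a *chain* of earlier cuts $s_1<\dots<s_r$, where $r\le p$. It is empty when $t=1$. The targets of these cuts form the *path* $Q=(i_1,\dots,i_r)$, and their *clocks* are $a_j=\rho_{s_j}$. The level $l$ and target $i$ of cut $t$ are chosen as follows.

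(a) Suppose $r<p$. Take $l=r+1$, and take any $i$ that is neither on the path nor the source of a chain member. One exists since $2r<m$. The cut has no source, and its *stem* is $Q$.

(b) Suppose $r=p$. Call $(l,i)$ a candidate if $1\le l\le p$, $i\notin\{i_1,\dots,i_l\}$, and $i$ is not the source of any of $s_1,\dots,s_{l-1}$. The number of candidates is at least
$$\sum_{l=1}^p(m-2l+1)=p(m-p).$$
A cut *blocks* $(l,i)$ if its stem begins with $(i_1,\dots,i_{l-1},i)$. Then $l$ is the first position at which that stem differs from $Q$, so a cut blocks at most one candidate. Choose a candidate that is blocked by no cut in $M_t$. The new cut has source $i_l$ and stem $(i_1,\dots,i_l)$.

In both cases the *address* of the cut is $(i_1,\dots,i_{l-1})$. Let $k$ be the length of its stem, and put
$$G_t=p+1-r+\sum_{j\le r}\gamma_j\varphi(a_j),\qquad
H_t=\begin{cases}G_t&\text{in case (a),}\\ G_t-\gamma_l\varphi'(a_l)a_l&\text{in case (b).}\end{cases}$$
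Both numbers are at least 1 and equal $p+1-r+o(1)$. Define
$$V_t(u)=G_t+\sum_{j\le k}\gamma_j\varphi'(a_j)\Big(\frac{u_{i_j}}{\sigma_j}-a_j\Big)-\frac{H_t}{\rho_t\sigma_l}\Big(u_i+(1-\theta)\sum_{\nu}u_\nu\Big),\tag{4.1}$$
where $\nu$ runs over the coordinates other than $i$ that are not in the stem. Every coordinate of $u$ has a negative coefficient in (4.1), and $V_t(0)=H_t+o(1)$.

The next chain is $(s_1,\dots,s_{l-1},t)$. By induction, the entries of a path are distinct, and none is the source of a chain member. Also, the $j$th member of the chain has level $j$ and address $(i_1,\dots,i_{j-1})$, and it was built with the current clocks $a_1,\dots,a_{j-1}$.

A path stands in exactly one of three relations to a cut of level $l$.

- It *avoids* the cut if it differs from the address at a position that both possess.
- It *passes* the cut if it properly extends the address and its $l$th entry is not the source.
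- It *meets* the cut otherwise. In this case either the path is an initial segment of the address, possibly all of it, or the cut has a source and the path begins with the stem.

The current path passes all chain members. We say that $u$ *fits* an iteration if $u$ vanishes off its path and $u_{i_j}=\sigma_j(a_j+O(\xi))$ for $j\le r$.

**Lemma 4.1:** Let $u$ fit iteration $t\le T+1$. Let $s\le T$ be any cut, earlier or later, and let $l$ be its level.

(i) If the path of iteration $t$ avoids cut $s$, then $V_s(u)\le-1$.

(ii) If the path passes cut $s$, then $V_s(u)=o(1)$. If in addition $s$ is older than the $l$th member of the chain, then $V_s(u)\le-\eta/2$.

(iii) If $t\le T$, then $V_t(u)=G_t+O(\xi)$, and $V_s(u)<V_t(u)$ for $s\ne t$.

**Proof:** Let $r,k,a_j$ refer to iteration $s$, and let $r',a'_j$ refer to iteration $t$.

(i) Let $j<l$ be the first position of disagreement. The $j$th coordinate of the path has value at least $\sigma_j/2$ in $u$. That coordinate either occurs after position $j$ in the stem or does not occur in the stem. In both cases its coefficient in $V_s$ is at most $-\gamma_p/\sigma_{j+1}$. Therefore
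$$V_s(u)\le O(1)-\frac{\gamma_p}{2\xi}=O(1)-\frac1{2\eta^3}\le-1 .$$

(ii) Apart from the first $l$ entries of the path, every coordinate of $u$ is $O(\sigma_{l+1})$. This applies in particular to the source. Substitution in (4.1) gives
$$V_s(u)=H_s(1-a'_l/\rho_s)+O(\eta^2).$$
We have $|a'_l-\rho_s|\le1/T$ in all cases, and $a'_l\ge\rho_s+\eta$ under the additional hypothesis. Both claims follow.

(iii) The first claim is immediate from (4.1). By (i) and (ii), it remains to treat a cut $s\ne t$ that the path meets. Then $r'\le r$, and all coordinates of $u$ outside the stem are $O(\sigma_{l+1})$. Hence $V_s(u)=p+1-r+o(1)$, which settles the case $r'<r$.

If $r'=r$, the path begins with the stem, and
$$G_t-V_s(u)=\sum_{j\le k}\gamma_j(a'_j-a_j)^2+\sum_{k<j\le r}\gamma_j\big(\varphi(a'_j)-\varphi(a_j)\big)+O(\xi).\tag{4.2}$$
Only iteration 1 has an empty chain, so $r\ge1$. The two chains end with cuts $s-1$ and $t-1$, so their clocks differ. Let $j$ be the first position at which they do.

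If $j\le k$, the first sum in (4.2) is at least $\gamma_j\eta^2$, and the second is $O(\gamma_j\eta^3)$.

If $j>k$, then cut $s$ arose in case (b), $k=l$, and the two chains have the same $l$th member. Iteration $s$ removes this member from the chain for good, so $t<s$. A position in the chain is only ever refilled by a newer cut, so $a_j\ge a'_j+\eta$. Since $\varphi'\le-1$ on $[1,3/2]$, the $j$th term of (4.2) is at least $\gamma_j\eta$. Earlier terms vanish, and later terms are $O(\gamma_j\eta^3)$.

In both cases $V_t(u)-V_s(u)\ge\eta^{3p+2}/2-O(\xi)>0$. ||

**Lemma 4.2:** The following hold for each $t\le T+1$.

(i) $M_t$ contains the chain. Every other cut in $M_t$ is either avoided by the path, or is passed by it and is older than the chain member of the same level.

(ii) The master has unique primal and dual solutions. Its basis consists of $x^0$, the chain, and the slacks off the path. The prices $u^t$ fit iteration $t$, and $d^t=-eu^t$. Each basic slack has weight at least $\theta^p/2$, and each chain member has weight at least $\theta^p\sigma_p$.

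**Proof:** Statement (i) is trivial for $t=1$. We show that (i) implies (ii), and then that the two together imply (i) for $t+1$.

*The prices.* Set $u=0$ off the path, and write $\zeta_j=u_{i_j}/\sigma_j$. The equations $V_{s_j}(u)=0$ read
$$H_{s_j}\Big(1-\frac{\zeta_j}{a_j}\Big)+\sum_{h<j}\gamma_h\varphi'(a_h)(\zeta_h-a_h)+\sum_{h>j}O(\xi)\,\zeta_h=0\qquad(j\le r).$$
Without the last sum, this system is triangular, has a bounded inverse, and is solved by $\zeta=a$. The full system therefore has a unique solution $\zeta=a+O(\xi)$, so $u$ fits iteration $t$.

Put $w=-eu$. The dual constraints $w\le L(x,u)$ are tight for $x^0$ and the chain. They are strict for all other cuts in $M_t$, by (i) and Lemma 4.1(i), (ii). The constraint of $x^+$ is strict because $0\le eu=O(\xi)$.

*The weights.* Put $v_j=-(a_j\sigma_j/H_{s_j})\nabla V_{s_j}$. This vector has entry 1 at $i_j$, entries $O(\xi)$ at $i_1,\dots,i_{j-1}$, and entry $O(\eta^3)$ at the source if there is one. Its other entries equal $1-\theta$.

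Choose $\mu$ so that $\sum_j\mu_jv_j$ equals 1 in every coordinate on the path. Up to coefficients of size $O(\xi)$, the equations are
$$\mu_j+(1-\theta)\sum_{h<j}\mu_h=1 .$$
Hence $\mu_j=\theta^{j-1}+O(\xi)$.

Give cut $s_j$ the weight $\mu_ja_j\sigma_j/H_{s_j}$. This is $O(\xi)$ and, for large $T$, at least $\theta^p\sigma_p$. Give the rest of the unit weight to $x^0$. The resulting combination of the vectors $g$ is $-e+\sum_j\mu_jv_j$. It vanishes on the path. In each other coordinate it leaves a slack of at least
$$1-(1-\theta)\sum_j\mu_j=\theta^r+O(\xi)\ge\theta^p/2 .$$

The primal and dual solutions are thus feasible and strictly complementary. Both linear systems above are nonsingular, so both solutions are the unique optima. This proves (ii).

*The next master.* The rule keeps $B_t$ and cut $t$, so $M_{t+1}$ contains the new chain. In case (a) the path is only extended, and (i) persists.

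In case (b), let $Q'=(i_1,\dots,i_{l-1},i)$ be the new path, and take a cut of $M_t$ outside the new chain. Suppose $Q'$ meets it. Its stem does not begin with $Q'$, since $(l,i)$ is not blocked. So the cut has a source, and its stem is a proper initial segment of $Q'$. Then $Q$ meets the cut too. This is impossible, because $Q$ avoids or passes every cut of $M_t$.

Hence $Q'$ avoids or passes the cut. If the cut is passed and has level $l$, it is older than cut $t$. If it is passed and has a smaller level, then $Q$ passed it as well, and the chain member of that level is unchanged. This proves (i) for $t+1$. ||

**Proof of Theorem 2.2(ii):** Take $X=\{x^0,x^+,x^1,\dots,x^T\}$ and $X^0=\{x^0,x^+\}$. By Lemmas 4.1(iii) and 4.2, $x^t$ is the unique minimizer of $L(x,u^t)$ over $X$, and $L(u^t)\le-1+o(1)$. Since the rule is deterministic, its run on this problem is the one we constructed.

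At $\hat u=2\xi e$, the target term in (4.1) alone outweighs $V_s(0)$. Thus $V_s(\hat u)\le0$ for all $s$, and $d\ge L(\hat u)=-2m\xi$. Consequently $d-L(u^t)\ge1/2$ for $t\le T$.

Next, for $t\le T$, Lemma 2.1 with $\tau=0$ gives
$$d^t-d\ \ge\ d^T-d^{T+1}=\sum_{c\in B_T}\lambda^T_c\,(-\pi_{T+1}\cdot c),$$
and every term of the sum is non-negative. If cut $T$ arose in case (a), the slack of its target contributes at least $(\theta^p/2)(\sigma_p/2)$. If it arose in case (b), the replaced chain member $s_l$ is passed by the new path or met by it. It is not met, by the last part of the proof of Lemma 4.2. By Lemma 4.1(ii) it therefore contributes at least $\theta^p\sigma_p\eta/2$. In both cases $d^t-d\ge\xi^{p+1}$.

Finally, the data of $x^0$ and of the cuts are $O(\xi^{-p})$. After multiplication by $\xi^{p+1}$, condition (2.1) holds and $g(x^+)=-e$, so the margin is 1. Both errors are then at least
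$$\xi^{2p+2}=T^{-12(p+1)^2}\ge T^{-3(m+2)^2}.\quad||$$

## 5. The Hypotheses and a Generalization

Magnanti, Shapiro and Wagner [11; Section 3] left open whether $\lim d^t=d$ holds without any assumption on the prices. An elementary example shows that it does not, even if all columns are kept. Take
$$X=[0,1]^2,\qquad f(x)=x_2-x_1,\qquad g(x)=x_1^2,\qquad X^0=\{(0,1)\}.$$
Here $L(u)=-1/(4u)$ for $u\ge1/2$, and $d=0$. Every pricing solution has $x_1>0$, so no generated column can carry positive weight in (2.2). Thus $d^t=1$ for all $t$.

One artificial column removes this difficulty, and it also removes the need for a phase one.

**Corollary 5.1:** Let $X$ be non-empty and compact, and let $f,g$ be continuous and satisfy (2.1). No feasibility assumption is made. For $k=1,2,\dots$, put $P=2^k$. Run the rule of Section 3 afresh from any one point of $X$, with the additional permanent column $(P,-e,0)$, until $\Delta_t\le1/P$.

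Stage $k$ takes $O_m(k^{m+1})$ iterations and holds at most $(m+2)(2m+3)$ generated columns. As $k\to\infty$, the final master values and the final values $L(u^t)$ of the stages both tend to $d$, whether $d$ is finite or $+\infty$.

**Proof:** The added column makes the master feasible and imposes $eu\le P$ on its dual. Lemma 2.1(i) now holds with $d$ replaced by
$$d_P=\max\{L(u):u\ge0,\ eu\le P\}.$$
The rest of Lemma 2.1 and Lemmas 3.1–3.4 are unchanged, since they use only the inequality $\pi_t\cdot c\le0$ for permanent columns.

We have $|d^t|\le1+P$, and hence $\|\pi_t\|_1\le2+2P$. Lemma 3.4 with $\varepsilon=1/(2P+2P^2)$ bounds the length of the stage. Both final values lie within $1/P$ of $d_P$, and $d_P$ increases to $d$. ||

With bounded capacity, some control of degeneracy is also indispensable. Let $m=2$, $\hat u=(2,2)$ and $S\ge3$, and choose $0<\delta<\sec(\pi/S)-1$. Up to a common scale factor, let the functions $L(x,\cdot)$ be the constants $0$ and $-\delta$, together with $1-v(u-\hat u)$ for all unit vectors $v$. Then $d=-\delta$. Start with the constant $0$ and with $v=(1,1)/\sqrt2$, which provides a positive margin.

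Consider a master that has at most $S$ of the vectors $v$ and lacks the constant $-\delta$. Its value is 0, and its optimal prices form a bounded polygon. Some direction makes an angle of at least $\pi/S$ with all of its vectors $v$. Since $\sec(\pi/S)\le2$, the polygon contains a point at distance $\sec(\pi/S)$ from $\hat u$, and hence a vertex at least that far away. At this vertex, pricing returns another vector $v$. If such a vertex is always selected, then $d^t=0>d$ forever.

## 6. Concluding Remarks

For problems with a positive margin, solved with lexicographic bases, consider the least capacity at which a deterministic dropping rule attains a polylogarithmic iteration count. We have shown that it lies between $\lfloor m^2/4\rfloor$ and $(m+2)(2m+3)$. In particular, for large $m$, no deterministic rule that limits the master to a fixed multiple of $m$ columns attains such a count, whether it ranks nonbasic columns by age, by reduced cost, or in any other way.

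The upper bound is a statement about fixed $m$. Our proof gives $C_m=\exp(O(m^3\log(m+1)))$, and Kelley's method is known to admit runs that are exponentially long in the dimension [14; Section 3.3]. We do not claim that the exponents in Theorem 2.2 are best possible. The lower bound does not cover randomized rules, or methods that replace columns by convex combinations. These cases, and the exact coefficient of $m^2$, are not settled here.

## Appendix A

**Lemma A.1:** Let $0<\beta\le1\le\kappa$. Suppose $y^1,\dots,y^J,q^1,\dots,q^J\in R^N$ satisfy
$$\|y^j\|_1\le\kappa,\qquad\|q^j\|_\infty\le1,\qquad y^j\cdot q^j<-\beta,\qquad0\le y^i\cdot q^j\le1\quad(i<j).$$
Then $J\le N(4/\beta)^N\log_2(2\kappa/\beta)$.

**Proof:** Let $D_0=\{y:\|y\|_1\le\beta/2\}$, and let $D_j$ be the convex hull of $D_{j-1}$ and $y^j$. On $D_{j-1}$, the function $y\cdot q^j$ takes values in $[-\beta/2,1]$. On the subset
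$$(1-\beta/4)\,y^j+(\beta/4)D_{j-1}$$
of $D_j$, it is less than $-\beta(1-\beta/4)+\beta/4\le-\beta/2$. This subset is therefore disjoint from $D_{j-1}$, and
$$\operatorname{vol}D_j\ge\big(1+(\beta/4)^N\big)\operatorname{vol}D_{j-1}.$$
On the other hand, $D_J\subseteq(2\kappa/\beta)D_0$. Take logarithms and use $\log_2(1+a)\ge a$ for $0\le a\le1$. ||
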